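\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BB}{\mathcal B}
\newcommand{\YY}{\mathcal Y}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\sS}{\mathsf S}
\newcommand{\vdiv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Robust preconditioners and stability constants for perturbed saddle-point problems with arbitrarily many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study energies $\sum_i t_i\|P_iu\|^2$ formed from homogeneous constant-coefficient operators of any orders, on Lipschitz domains where all fields share one essential boundary. Such energies govern many perturbed saddle-point problems, including Biot's equations. We assume that the joint symbol is injective and that every subfamily has constant rank at nonzero complex frequencies. We prove that a finite sum of inverses of scalar elliptic operators, plus corrections along finitely many fixed fields, is then a preconditioner whose condition number is bounded over all constant weights $t_i>0$. The rank condition is also necessary for a preconditioner of this form, already on a ball. Under the same hypothesis, the best constants in embeddings between sums and intersections of these spaces are equivalent to an explicit max--min expression in the weights. It is determined by which of finitely many parameter-free limit problems are solvable. We also obtain a robust conforming spline discretization and a multilevel iteration that uses a fixed number of scalar solves per level.
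\end{abstract}

\section{Introduction}

The material constants of a coupled model often range over many orders of magnitude, and one wants solvers whose performance does not depend on them. Linear poroelasticity is a standard example. After an implicit time step of size $\tau$ and elimination of the pressures, Biot's equations are governed by the energy
\begin{equation}\label{eq:biot}
2\mu\|\varepsilon(u)\|^2+\lambda\|\vdiv u\|^2+(\tau K)^{-1}\|q\|^2+c^{-1}\|\alpha\vdiv u+\vdiv q\|^2 .
\end{equation}
Here $u$ is the displacement, $\varepsilon(u)$ its symmetric gradient, and $q$ the flux multiplied by $\tau$. The parameters are the Lam\'e constants $\mu,\lambda$, the conductivity $K$, the storage capacity $c$ and the Biot--Willis coefficient $\alpha$. Any of the four terms may dominate the others.

Operator preconditioning \cite{MW} involves two tasks: finding norms in which the problem is uniformly stable, and approximating their Riesz maps. Boon, Kuchta, Mardal and Ruiz-Baier \cite{BKMR} carried out the first task for the four-field formulation, using a theorem of Braess \cite{Braess}. Their fluid pressure lies in the sum space $L^2+(\tau K)^{1/2}H^1$ of \cite{BKMT}. Their pressure preconditioner is a sum of two inverses, and they leave its robust approximation open. Related models have been treated one at a time; see, e.g., \cite{LMW,HK,HKKLMR}. The general criteria of \cite{Zulehner,HKLP} organize this work, but their hypotheses must still be verified for each model.

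A main obstacle to a general theory is that the dominant terms depend on the length scale as well as on the parameters. Stability in the limiting regimes does not imply uniform stability by abstract arguments (cf.\ \cite[Remark 2]{HLR}), and Fourier analysis does not see the boundary. We show that one algebraic condition, \eqref{eq:R} below, removes both difficulties for any number of fields and weights.
\begin{itemize}
\item Under \eqref{eq:R}, the weighted intersection space is a sum of images of \emph{scalar} Sobolev spaces and of finitely many fixed fields, uniformly in all weights (Theorem~\ref{thm:main}). This gives a robust sum-of-inverses preconditioner.
\item If the joint symbol is injective somewhere but \eqref{eq:R} fails, then no preconditioner of this form is robust on a ball with natural boundary conditions (Theorem~\ref{thm:nec}).
\item Under \eqref{eq:R}, an explicit formula gives the dependence of stability constants on all weights, up to a fixed factor (Theorem~\ref{thm:const}).
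\end{itemize}

We stress the restrictions. The weights are constant in space and multiply fixed operators. All fields satisfy essential conditions on the same part of the boundary, as in \cite{BKMR}. The fixed fields are obtained by compactness, and we do not bound their number. The discrete results concern spline spaces built from the decomposition, and not the elements of \cite{BKMR}.

The closest earlier result is the preconditioner of Hiptmair and Xu \cite{HX}, which treats $H(\operatorname{curl})$ and $H(\vdiv)$ with two weights. Regular decompositions are known for the de Rham complex \cite{CM,PS,Licht} and for complexes derived from it \cite{AH}. Constant rank over $\C$ was studied for a single operator by Gmeineder and Schiffer \cite{GS}. The role of kernels in robust solvers goes back to Sch\"oberl \cite{Schoberl}. For several penalties on a fixed finite-dimensional space, Bhattacharjee \cite{Bh} showed that subspace correction is robust exactly when it decomposes every joint kernel. His proof orders the weights, as ours does, but it does not give bounds uniform in the mesh.

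Our key tool is a reproducing formula in which the terms of the energy are ordered afresh at each dyadic scale. It combines the Nullstellensatz, used as in \cite{Smith,GS}, with kernels supported in cones, used as in \cite{Rychkov,CMT}.

The problem is formulated in the rest of this section. Section~\ref{sec:abstract} proves the decomposition and Section~\ref{sec:const} the formula for stability constants. Section~\ref{sec:biot} returns to saddle-point problems and poroelasticity. Section~\ref{sec:discrete} treats the discrete setting, and Appendix~\ref{sec:nec} proves necessity.

\subsection{Problem formulation}

Let $G\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz domain, locally the epigraph of a Lipschitz function. Let $D\subset G$ be empty or a Lipschitz open set, with $\Omega:=G\setminus\overline D\neq\emptyset$. The physical domain is $\Omega$, and essential conditions are imposed by requiring all fields to vanish in $D$. Natural conditions correspond to $D=\emptyset$. Mixed conditions are obtained by attaching a collar $D$ along the clamped part of $\partial\Omega$.

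We write $\|\cdot\|$ for the norm of $L^2(G)$, $\|\cdot\|_{k,G}$ for that of $H^k(G)$, and $H^k_D$ for the functions in $H^k(G)$ that vanish in $D$. Fix an open box $\mathcal O\supset\overline G$ and put $\Omega^*:=\mathcal O\setminus\overline D$. Functions in $H^k_0(\Omega^*)$ are extended by zero. On $\R^d$ we use $\|\phi\|_k^2:=\langle(1-\Delta)^k\phi,\phi\rangle$.

The unknown is $u=(u_1,\dots,u_n)$, and each component has an integer degree $\delta_j$. The operators $P_1,\dots,P_m$ are matrices of real polynomials in $\partial$. We assume that $P_i$ has \emph{degree} $k_i$, which means that its $j$th column is homogeneous of degree $k_i-\delta_j$. Polynomials of negative degree are zero. For instance, the shear strain $\nabla w-\theta$ has degree one if $w$ has degree zero and $\theta$ has degree one. For $t\in(0,\infty)^m$ let
\[
V:=\{u\in\mathcal D'(G)^n:\ u=0\text{ in }D,\ P_iu\in L^2(G)\text{ for all }i\},\qquad
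\|u\|_t^2:=\sum_{i=1}^m t_i\|P_iu\|^2,
\]
and let $V_0$ be the null space of $\|\cdot\|_t$. For $I\subset[m]:=\{1,\dots,m\}$, let $P_I$ be the matrix formed by the rows of all $P_i$ with $i\in I$, and put $P:=P_{[m]}$. Our hypothesis is:
\begin{equation}\label{eq:R}\tag{R}
\begin{gathered}
\text{for each $I\subset[m]$, $\dim\ker P_I(\zeta)$ is independent of $\zeta\in\C^d\setminus\{0\}$,}\\
\text{and this dimension is zero for $I=[m]$.}
\end{gathered}
\end{equation}

The constants hidden in $\lesssim$ and $\eqsim$ may depend on the operators, the sets $G,D,\mathcal O$ and the Sobolev orders. They never depend on the weights or on a mesh size.

\section{Abstract analysis of weighted intersection spaces}\label{sec:abstract}

Assume \eqref{eq:R}. A \emph{potential} of degree $e$ is a nonzero column $S(\zeta)$ of real polynomials whose $j$th entry is homogeneous of degree $e+\delta_j$. For a finite family of potentials $S_l$ of degrees $e_l$, put $I_l:=\{i:P_iS_l=0\}$. We call the family \emph{complete} if
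\[
\ker P_I(\zeta)=\operatorname{span}\{S_l(\zeta):I\subset I_l\}\qquad\text{for all }I\subset[m],\ \zeta\in\C^d\setminus\{0\}.
\]
Complete families exist. Indeed, if $P_I$ has rank $r$, then any $r$ rows and $r+1$ columns give a vector of signed $r\times r$ minors. These vectors are homogeneous and annihilated by $P_I$, and by Cramer's rule they span the kernel at every $\zeta\neq0$.

We fix a complete family and associate with $S_l$ the weight and the scalar operator
\begin{equation}\label{eq:L}
\omega_l(\rho):=\sum_{i\notin I_l}t_i\rho^{2(k_i+e_l)},\qquad
L_l:=\sum_{i\notin I_l}t_i(1-\Delta)^{k_i+e_l}.
\end{equation}
The exponents are nonnegative, and the sums are nonempty because $P(\zeta)$ is injective. Let $Y_l:=H^k_0(\Omega^*)$, where $k$ is the largest exponent in $L_l$, with the norm $\|\phi\|_{(l)}^2:=\langle L_l\phi,\phi\rangle$. Since $P_iS_l$ is homogeneous of degree $k_i+e_l$,
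\begin{equation}\label{eq:cont}
\sum_i t_i\|P_iS_l\phi\|_0^2\lesssim\|\phi\|_{(l)}^2 .
\end{equation}

In Section~\ref{sec:const} we need slightly more freedom. Fix an integer $\bar k$ that bounds all exponents $k_i+e_l$. We call weights $\tilde\omega_l$ \emph{admissible} if two conditions hold:
\begin{itemize}
\item $\tilde\omega_l-\omega_l$ is a polynomial in $\rho^2$ of degree at most $\bar k$ with nonnegative coefficients;
\item for each $\rho\ge1$, the potentials with $\tilde\omega_l(\rho)\le2\omega_l(\rho)$ form a complete family.
\end{itemize}
For such weights we define $Y_l$ and $\|\cdot\|_{(l)}$ using $\tilde\omega_l(\sqrt{1-\Delta})$ in place of $L_l$. The basic case is $\tilde\omega_l=\omega_l$. Finally, for an integer $s>\max_{i,j}\{k_i,\delta_j\}$ let
\[
X^s:=\prod_jH_D^{s-\delta_j},\qquad Z_I:=\{u\in X^s:P_Iu=0\}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:R}. There are finitely many fields $z_\nu\in X^s\setminus V_0$, independent of the weights, with the following property. For all $t\in(0,\infty)^m$ and all admissible $\tilde\omega_l$, every $u\in V$ can be written as
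\begin{equation}\label{eq:dec}
u=\sum_lS_l\phi_l+\sum_\nu c_\nu z_\nu+u_0,\qquad
\sum_l\|\phi_l\|_{(l)}^2+\sum_\nu c_\nu^2\|z_\nu\|_t^2\lesssim\|u\|_t^2,
\end{equation}
with $\phi_l\in Y_l$, $c_\nu\in\R$ and $u_0\in V_0$. Consequently, the preconditioner
\begin{equation}\label{eq:B}
\BB:=\sum_lS_lL_l^{-1}S_l^*+\sum_\nu\frac{z_\nu z_\nu^*}{\|z_\nu\|_t^2}
\end{equation}
satisfies $\langle F,\BB F\rangle\eqsim\|F\|^2_{(V/V_0)'}$, uniformly in $t$.
\end{theorem}

We call the $z_\nu$ \emph{coarse fields}. Let $\YY$ be the Hilbert space of all $y=((\phi_l),(c_\nu))$, whose squared norm is the left-hand side of the estimate in \eqref{eq:dec}. We write $S\phi:=\sum_lS_l\phi_l$ and $\sS y:=S\phi+\sum_\nu c_\nu z_\nu$. The rest of this section proves the theorem.

\subsection{An algebraic identity}

The first lemma is a form of \cite[Theorem 3.2]{GS}.

\begin{lemma}\label{lem:div}
Let $\mathsf M(\zeta)$ be a real polynomial matrix of constant rank $r$ on $\C^d\setminus\{0\}$. Let $b(\zeta)$ be a real polynomial column that lies in its range at each $\zeta\ne0$. If $q$ is a real homogeneous polynomial of sufficiently large degree, then $qb=\mathsf Mh$ for a real polynomial column $h$.
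\end{lemma}
\begin{proof}
Where an $r\times r$ minor $\mathfrak d$ is nonzero, the columns through it span the range. Cramer's rule then writes $\mathfrak d\,b$ as a combination of these columns with polynomial coefficients, and this identity holds everywhere by continuity. The minors have no common zero outside the origin. By the Nullstellensatz, the ideal that they generate contains all monomials of large degree.
\end{proof}

\begin{lemma}\label{lem:alg}
Let a complete family and an ordering of $[m]$ be given. For $N$ large and $q$ homogeneous of degree $N$, we have
\begin{equation}\label{eq:alg}
q\,\mathrm{Id}=\sum_{l,i}S_lH_{li}P_i .
\end{equation}
Here $H_{li}$ is a row of homogeneous polynomials of degree $N-e_l-k_i$, and $H_{li}=0$ unless $I_l$ contains every index that precedes $i$.
\end{lemma}
\begin{proof}
Let $F_k$ consist of the first $k$ indices and put $W_k:=\ker P_{F_k}(\zeta)$, so that $\C^n=W_0\supset\dots\supset W_m=0$. At a fixed $\zeta\neq0$, consider the linear map $(H_{li})\mapsto\sum S_lH_{li}P_i$ on constant rows, restricted to the allowed pairs $(l,i)$. We claim that its range is the space of matrices that leave every $W_k$ invariant.

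If $i$ is the $k$th index, an allowed term vanishes on $W_k$ and takes values in $W_{k-1}$, so it preserves the flag. Conversely, the matrices that preserve the flag are spanned by products $ab$, where $a\in W_{k-1}$ and the row $b$ vanishes on $W_k$. By completeness, $a$ is a combination of $S_l(\zeta)$ with $F_{k-1}\subset I_l$, and $b$ is a combination of rows of $P_{F_k}(\zeta)$. All resulting pairs are allowed.

This range contains the identity, and by \eqref{eq:R} its dimension does not depend on $\zeta$. We apply Lemma~\ref{lem:div} and keep the homogeneous component of degree $N-e_l-k_i$ of each $H_{li}$.
\end{proof}

In particular $\nabla^Nu=0$ for $u\in V_0$. Thus $V_0$ is a finite-dimensional space of polynomials, and it is trivial if $D\neq\emptyset$.

\subsection{A local decomposition}

By a \emph{cell} we mean a set $\Sigma=\{\sum_ay_ab_a:0\le y_a\le1\}$, where $b_1,\dots,b_d$ is a basis of $\R^d$.

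\begin{lemma}\label{lem:local}
For each cell $\Sigma$ there is a function $\varphi\in C_c^\infty(-\operatorname{int}\Sigma)$ with the following property. For all $t$ and all admissible weights there are convolution operators $\Phi=(\Phi_l)$, with kernels supported in $-\Sigma$, such that
\begin{equation}\label{eq:Phi}
\sum_l\|\Phi_lf\|_{(l)}^2\lesssim\sum_it_i\|f_i\|_0^2,\qquad f=(f_1,\dots,f_m)\in L^2(\R^d).
\end{equation}
Moreover, if $u$ is a distribution on an open set $U$ and $Pu=f$ in $U$, then
\begin{equation}\label{eq:repr}
u=S\Phi f+\varphi*u\qquad\text{in }\{x:x+\Sigma\subset U\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $N$ so that Lemma~\ref{lem:alg} applies to all orderings and all complete subfamilies. Take $\eta\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,N$. Then $2\eta(2\,\cdot)-\eta$ is the $N$th derivative of a function in $C_c^\infty(0,1)$ with mean zero. Let $\varphi$ be the tensor product of $d$ copies of $\eta$, transported to $-\Sigma$ and normalized to have integral one. Write $g_j:=2^{jd}g(2^j\cdot)$ for dilations. Telescoping over the coordinates gives
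\[
\varphi_1-\varphi=\sum_{a=1}^dq_a(\partial)\psi^a,\qquad q_a(\zeta):=(b_a\cdot\zeta)^N,
\]
where $\psi^a\in C_c^\infty(-\operatorname{int}\Sigma)$ has mean zero. Hence the Dirac mass equals $\varphi+\sum_{j\ge0}\sum_a2^{-jN}q_a(\partial)\psi_j^a$.

At scale $j$, order $[m]$ by decreasing values of $t_i4^{jk_i}$, and use only the potentials with $\tilde\omega_l(2^j)\le2\omega_l(2^j)$. Let $H_{li}^{j,a}$ be the rows in \eqref{eq:alg} for these choices and $q=q_a$. They belong to a fixed finite set. Define
\[
\Phi_lf:=\sum_i\mathcal E_{li}*f_i,\qquad
\mathcal E_{li}:=\sum_{j\ge0}\sum_a2^{-jN}H_{li}^{j,a}(\partial)\psi_j^a .
\]
If $H_{li}^{j,a}\ne0$, then no index outside $I_l$ precedes $i$. Therefore
\[
\tilde\omega_l(2^j)\le2m\,t_i4^{j(k_i+e_l)} .
\]
With $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$ we also have $\tilde\omega_l(\langle\xi\rangle)\le\langle2^{-j}\xi\rangle^{2\bar k}\tilde\omega_l(2^j)$. By homogeneity,
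\begin{align*}
\tilde\omega_l(\langle\xi\rangle)^{1/2}|\widehat{\mathcal E}_{li}(\xi)|
&\lesssim t_i^{1/2}\sum_{j,a}\langle2^{-j}\xi\rangle^{\bar k}\,\big|H_{li}^{j,a}(\mathrm i2^{-j}\xi)\,\widehat{\psi^a}(2^{-j}\xi)\big|\\
&\lesssim t_i^{1/2}\sum_j\min\{2^{-j}|\xi|,\,2^j|\xi|^{-1}\}\lesssim t_i^{1/2}.
\end{align*}
This proves \eqref{eq:Phi}. It also shows that the series for $\mathcal E_{li}$ converges to a distribution supported in $-\Sigma$. By \eqref{eq:alg}, $\sum_{l,i}S_l\mathcal E_{li}P_i$ is the Dirac mass minus $\varphi$, times the identity matrix. This gives \eqref{eq:repr}.
\end{proof}

\subsection{Natural and essential boundary conditions}

Multiplication by a cutoff function is not uniformly bounded in $\|\cdot\|_t$. We therefore move across the boundary one piece at a time and only truncate $Pu$. Let $[\Gamma]_\epsilon$ denote the open $\epsilon$-neighborhood of a set $\Gamma$.

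Let $E$ be a bounded Lipschitz open set. By the uniform cone property, there are $c>0$ and compact sets $\Gamma_1,\dots,\Gamma_{j_*}$ with union $\partial E$, such that for every small $\delta>0$ we can find cells $\Sigma_j$ of diameter less than $\delta$ with
\begin{equation}\label{eq:cone}
B(x+y,c|y|)\subset E\qquad\text{for }x\in\overline E\cap[\Gamma_j]_{6\delta},\quad y\in\Sigma_j\setminus\{0\}.
\end{equation}
Let $\varphi^{(j)}$ be the function of Lemma~\ref{lem:local} for $\Sigma_j$. Put $\epsilon_0:=\delta$, and choose $\epsilon_j>0$ with $(1+1/c)\epsilon_j\le\epsilon_{j-1}$ and $\epsilon_j\le c\dist(0,\supp\varphi^{(j)})$. Define $E_0:=E$ and
\[
E_j^-:=E\cup[\Gamma_1\cup\dots\cup\Gamma_{j-1}]_{\epsilon_j},\qquad
E_j:=E_j^-\cup[\Gamma_j]_{\epsilon_j}.
\]
Then $E_j^-\subset E_{j-1}$, the last set $E_{j_*}$ contains $\overline E$, and
\begin{align}
x+\Sigma_j&\subset E_{j-1}&&\text{for }x\in E_j^-\cap[\Gamma_j]_{5\delta},\label{eq:ga}\\
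x-\supp\varphi^{(j)}&\subset E&&\text{for }x\in[\Gamma_j]_{\epsilon_j}.\label{eq:gb}
\end{align}
Indeed, \eqref{eq:gb} follows directly from \eqref{eq:cone}, and so does \eqref{eq:ga} when $x\in E$. Otherwise $|x-x_0|<\epsilon_j$ for some $x_0\in\Gamma_1\cup\dots\cup\Gamma_{j-1}$. For $y\in\Sigma_j$, either $c|y|\ge\epsilon_j$ and $x+y\in E$ by \eqref{eq:cone} at $x_0$, or $|x+y-x_0|<\epsilon_{j-1}$.

\begin{proposition}\label{prop:smooth}
Every $u\in V$ can be written as $u=S\phi+w$, where $\phi_l\in Y_l$, and $w\in C^\infty(\overline G)^n$ vanishes in $D$. For every fixed $k$,
\[
\sum_l\|\phi_l\|_{(l)}^2+\sum_it_i\|P_iw\|_{k,G}^2\lesssim\|u\|_t^2 .
\]
\end{proposition}
\begin{proof}
All neighborhoods and cells are taken so small that the supports below stay in $\mathcal O$. In step $j$ we use the operator $\Phi$ of the cell $\Sigma_j$.
\begin{itemize}
\item \emph{Extension.} Take $E=G$. Suppose that $u$ has been extended to $G_{j-1}$, and let $f$ be $Pu$ on $G_{j-1}$ and zero elsewhere. Keep $u$ on $G_j^-$, and define it on $[\Gamma_j]_{\epsilon_j}$ as $S\Phi f+\varphi^{(j)}*u$. This is well defined by \eqref{eq:gb}. The two definitions agree on the overlap by \eqref{eq:ga} and \eqref{eq:repr}. Since $P_i(\varphi^{(j)}*u)=\varphi^{(j)}*f_i$, the bounds \eqref{eq:cont} and \eqref{eq:Phi} show that the energy grows by a bounded factor. After $j_*$ steps, $u$ is defined on a fixed open set $U\supset\overline G$.

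\item \emph{Clearing a neighborhood of $D$.} Take $E=D$, with new sets $\Gamma_j$ and with $\delta$ so small that $[\overline G]_{6\delta}\subset U$. Suppose that $u$ vanishes in $D_{j-1}$. Let $f$ be $Pu$ on $[\Gamma_j]_{3\delta}$ and zero elsewhere. For $x\in D_j^-$, the set $x+\Sigma_j$ either lies in $D_{j-1}$, by \eqref{eq:ga}, or misses $[\Gamma_j]_{3\delta}$. Hence $\Phi f=0$ in $D_j^-\supset D$. In $[\Gamma_j]_{\epsilon_j}$ we have $u-S\Phi f=\varphi^{(j)}*u=0$, by \eqref{eq:repr} and \eqref{eq:gb}. Thus $u-S\Phi f$ vanishes in $D_j$, and its energy on $U$ is again controlled. After finitely many such subtractions, the remainder $u'$ vanishes in a fixed neighborhood $U'$ of $\overline D$. This step is omitted if $D=\emptyset$.

\item \emph{The interior.} Take a cell with $\overline G+\Sigma\subset U$ and $\overline D+\Sigma\subset U'$. Let $f$ be $Pu'$ on $U$ and zero elsewhere. Then $u'=S\Phi f+w$ in $G$, where $w:=\varphi*u'$. Both $\Phi f$ and $w$ vanish in $D$, and $\|P_iw\|_{k,G}\lesssim\|f_i\|_0$.
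\end{itemize}
We let $\phi$ be the sum of the functions $\Phi f$ from the last two items.
\end{proof}

\subsection{The coarse fields}

\begin{lemma}\label{lem:closed}
For $I\subset[m]$ and $u\in X^s$, we have $\dist_{X^s}(u,Z_I)\lesssim\sum_{i\in I}\|P_iu\|_{s-k_i,G}$.
\end{lemma}
\begin{proof}
Let $I\neq\emptyset$, and put $A_1u:=(\nabla^{s-k_i}P_iu)_{i\in I}$ and $A_2u:=(\nabla^{s-\delta_j}u_j)_j$. Both operators have degree $s$. The pair $(A_1,A_2)$ satisfies \eqref{eq:R}, and our potentials are complete for it.

Given $u\in X^s$ with $\|A_1u\|=1$, apply Proposition~\ref{prop:smooth} to this pair with weights $(T,1)$, where $T\ge\max\{1,\|A_2u\|^2\}$. Let $v$ be the sum of the terms $S_l\phi_l$ with $A_1S_l\ne0$. Then
\[
A_1u=A_1v+A_1w,\qquad\|v\|_{X^s}+\|A_1w\|_{1,G}\lesssim1 .
\]
By Rellich's theorem, the set of all such $A_1w$ contains a finite $\frac12$-net in $L^2(G)$. Hence there is $v'\in X^s$ with $\|v'\|_{X^s}\lesssim1$ and $\|A_1(u-v')\|\le\frac12$. Iteration gives $\dist_{X^s}(u,\ker A_1)\lesssim\|A_1u\|$ for all $u\in X^s$.

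On $\ker A_1$, the functions $P_Iu$ are polynomials of bounded degree. So $Z_I$ has finite codimension in $\ker A_1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta\in(0,1)$. For each $I$, choose a finite subset of $Z_I$ that is an $\eta$-net, in the norm of $X^{s-1}$, for the $X^s$-unit ball of $Z_I$. The coarse fields are the elements of these nets that do not lie in $V_0$.

Write $u=S\phi+w$ as in Proposition~\ref{prop:smooth}. Relabel the indices so that $t_1\ge\dots\ge t_m$. The closed subspaces $Z_{[k]}$ decrease from $Z_\emptyset=X^s$ to $Z_{[m]}=V_0$. Orthogonal projection in $X^s$ gives $w=w_0+\sum_{k=1}^mw_k$, where $w_0\in V_0$, and $w_k\in Z_{[k-1]}$ is orthogonal to $Z_{[k]}$. By Lemma~\ref{lem:closed},
\[
\|w_k\|_{X^s}\le\dist_{X^s}(w,Z_{[k]})\lesssim\sum_{i\le k}\|P_iw\|_{s-k_i,G}\lesssim t_k^{-1/2}\|u\|_t .
\]
Every $v\in Z_{[k-1]}$ satisfies $\|v\|_t\lesssim t_k^{1/2}\|v\|_{X^{s-1}}$. Hence the net of $Z_{[k-1]}$ contains an element $z$ such that, with $c:=\|w_k\|_{X^s}$,
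\[
\|w_k-cz\|_t\lesssim\eta\|u\|_t,\qquad c\|z\|_t\lesssim\|u\|_t .
\]
For a fixed small $\eta$ we obtain $y\in\YY$ with $\|y\|_\YY\lesssim\|u\|_t$ and $\|u-\sS y\|_t\le\frac12\|u\|_t$. We repeat the construction on the remainder and sum the resulting series in $\YY$. This gives \eqref{eq:dec}.

Thus $\sS:\YY\to V/V_0$ is bounded by \eqref{eq:cont}, and it is onto with uniformly controlled preimages. In particular $V/V_0$ is complete. As in the auxiliary space method \cite{Xu}, it follows that $\langle F,\BB F\rangle=\|\sS^*F\|_{\YY'}^2\eqsim\|F\|_{(V/V_0)'}^2$.
\end{proof}

\begin{remark}
The nets may be drawn from any subspace of $Z_I$ that is dense in the norm of $X^{s-1}$. If $G$ is convex and $D=\emptyset$, the coarse fields can therefore be polynomials. Indeed, dilation and mollification approximate an element of $Z_I$ by smooth solutions in a convex neighborhood of $\overline G$. Those are limits of exponential-polynomial solutions \cite[Section 7.6]{Hormander}. The Taylor polynomials of the latter, truncated according to the degrees $\delta_j$, solve $P_Iu=0$ by homogeneity.
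\end{remark}

\section{Stability constants and limit problems}\label{sec:const}

We now determine which weighted estimates hold. Let $v$ be a second graded field, and let
\[
T_j(u,v)=T_j'u+T_j''v,\qquad j\in[m'],
\]
be constant-coefficient operators of degrees $\ell_j$. Assume that $P$ and $T''$ both satisfy \eqref{eq:R}, and let $W$ be the space $V$ of the family $T''$. The field $v$ may be absent. For weights $r_j\in(0,\infty]$, let $\Lambda(t,r)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:ineq}
\inf_v\sum_jr_j\|T_j(u,v)\|^2\le\Lambda(t,r)\,\|u\|_t^2\qquad\text{for all }u\in V .
\end{equation}
The infimum runs over distributions that vanish in $D$. An infinite weight imposes the constraint $T_j(u,v)=0$.

The infimum is a sum-space norm, so \eqref{eq:ineq} expresses embeddings between sums and intersections. Inf-sup conditions in such spaces take this form. Without $v$ it is a coercivity estimate, like the one behind Braess' condition.

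For $I\subset[m]$ and $J\subset[m']$, consider the parameter-free \emph{limit problem}
\begin{equation}\label{eq:limit}
\text{given $u$ with $P_Iu=0$, find $v$ with $T_J(u,v)=0$.}
\end{equation}
Fix $s>\max\{k_i,\delta_j\}$ with $s\ge2\max\ell_j-\min\ell_j$. We define two sets of pairs $(I,J)$:
\begin{itemize}
\item $\FF_0$ consists of those for which some $u\in Z_I$ admits no solution $v\in W$;
\item $\FF_\infty$ consists of those for which the linear algebra problem \eqref{eq:limit} for the symbols is unsolvable for some $\zeta\in\C^d\setminus\{0\}$ and some $u\in\ker P_I(\zeta)$.
\end{itemize}
Put
\[
\Theta_{IJ}(\rho):=\frac{\min_{j\in J}r_j\rho^{2\ell_j}}{\max_{i\notin I}t_i\rho^{2k_i}} .
\]
Empty maxima are zero, and division by zero gives $\infty$.

\begin{theorem}\label{thm:const}
If $P$ and $T''$ satisfy \eqref{eq:R}, then uniformly in $t$ and $r$,
\begin{equation}\label{eq:formula}
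\Lambda(t,r)\eqsim\max\Big\{\max_{(I,J)\in\FF_0}\Theta_{IJ}(1),\ \max_{(I,J)\in\FF_\infty}\ \sup_{\rho\ge1}\Theta_{IJ}(\rho)\Big\}.
\end{equation}
\end{theorem}

Thus the domain affects the parameter dependence only through the finite set $\FF_0$. The proof uses an enlarged family, which we need again in Section~\ref{sec:discrete}.

\begin{lemma}\label{lem:enl}
Let $P$ satisfy \eqref{eq:R} and let $\theta\ge0$ be an integer. Introduce fields $g_i$ with as many components as $P_iu$, all of degree $k_i$. Then the family
\[
P_iu,\qquad P_iu-g_i,\qquad\nabla^\beta g_i\qquad(i\in[m],\ 0\le\beta\le\theta)
\]
satisfies \eqref{eq:R}. A complete family of potentials consists of the unit vectors of the components of $g$ and the columns $S_l^J:=(S_l,(\mathbf 1_{i\in J}P_iS_l)_i)$, $J\subset[m]$.
\end{lemma}
\begin{proof}
For each $i$, a subfamily imposes some of the conditions $P_iu=0$, $P_iu=g_i$ and $g_i=0$ on the symbols. Let $J$ be the set where the second condition is imposed. Let $I$ be the set where the first is imposed, or both the second and the third. The kernel is parametrized by $u\in\ker P_I(\zeta)$ and the unconstrained $g_i$, so its dimension is constant. It is spanned by the corresponding unit vectors and the $S_l^J$ with $I\subset I_l$, all of which the subfamily annihilates identically.
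\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We prove the upper bound and then the two lower bounds.
\begin{itemize}
\item \emph{Upper bound.} Let $\Lambda'$ be a finite number larger than the right-hand side of \eqref{eq:formula}. For $I\neq[m]$ and $\rho\ge1$, put
\[
J(I,\rho):=\Big\{j:\ r_j\rho^{2\ell_j}>\Lambda'\max_{i\notin I}t_i\rho^{2k_i}\Big\}.
\]
By the choice of $\Lambda'$, we have $(I,J(I,\rho))\notin\FF_\infty$ and $(I,J(I,1))\notin\FF_0$.

Take $N$ large. Consider all triples $(l,J,\alpha)$ such that $(I_l,J)\notin\FF_\infty$, the set $J$ contains every $j$ with $r_j=\infty$, and $|\alpha|=N$. Lemma~\ref{lem:div}, applied to $T_J''$, gives a homogeneous column $\tilde S_{lJ\alpha}$ of degree $e_l+N$ with $T_J(\zeta^\alpha S_l,\tilde S_{lJ\alpha})=0$. We use the $\zeta^\alpha S_l$, indexed by these triples, as a new family of potentials. To their weights \eqref{eq:L} we add
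\[
\frac1{m'\Lambda'}\sum_{j\notin J}r_j\rho^{2(\ell_j+e_l+N)} .
\]
At a given $\rho$, this addition at most doubles the weight of the triples $(l,J(I_l,\rho),\alpha)$. These triples form a complete family, so the new weights are admissible. Only finitely many families can arise in this way. Theorem~\ref{thm:main} gives
\[
u=\sum\partial^\alpha S_l\phi_{lJ\alpha}+\sum c_\nu z_\nu+u_0 .
\]
The pair $(\partial^\alpha S_l\phi_{lJ\alpha},\tilde S_{lJ\alpha}\phi_{lJ\alpha})$ is annihilated by $T_J$. The added weight bounds its remaining terms in \eqref{eq:ineq} by a constant times $\Lambda'\|u\|_t^2$.

For a coarse field put $I:=\{i:P_iz_\nu=0\}$, and let $v_\nu\in W$ solve the limit problem $(I,J(I,1))$ with datum $z_\nu$. The $v_\nu$ can be taken from a fixed finite set. Hence
\[
\sum_jr_j\|T_j(z_\nu,v_\nu)\|^2\lesssim\Lambda'\max_{i\notin I}t_i\lesssim\Lambda'\|z_\nu\|_t^2 .
\]
Finally $([m],[m'])\notin\FF_0$, since $\Lambda'$ is finite, so $T(u_0,v_0)=0$ for some $v_0$. The field $v:=\sum\tilde S_{lJ\alpha}\phi_{lJ\alpha}+\sum c_\nu v_\nu+v_0$ shows that $\Lambda\lesssim\Lambda'$.

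\item \emph{Lower bound for $(I,J)\in\FF_\infty$.} By completeness, there is $S_l$ with $I\subset I_l$ such that the matrix $(T_J''\mid T_J'S_l)$ has a nonzero minor of size $\operatorname{rank}T_J''+1$. Expansion along its last column gives a row $\chi=(\chi_j)_{j\in J}$ with $\chi T_J''=0$ and $\chi T_J'S_l\ne0$. Here $\chi_j$ is homogeneous of degree $b-\ell_j$ for some integer $b$.

Place the origin in $\Omega$. Choose test functions $\phi,\psi$, supported in a ball in $\Omega$ about the origin, with $(\chi T_J'S_l\phi,\psi)=1$. For $\rho\ge1$ put $u:=S_l[\phi(\rho\,\cdot)]$. Testing $\chi T_J(u,v)$ with $\psi(\rho\,\cdot)$ gives, for every $v$,
\[
\rho^{e_l-d/2}\lesssim\sum_{j\in J}\rho^{-\ell_j}\|T_j(u,v)\| .
\]
Since $\|u\|_t^2\lesssim\rho^{2e_l-d}\max_{i\notin I}t_i\rho^{2k_i}$, we obtain $\Lambda\gtrsim\Theta_{IJ}(\rho)$.

\item \emph{Lower bound for $(I,J)\in\FF_0$.} Fix $u\in Z_I$ for which \eqref{eq:limit} has no solution in $W$. Any $v$ that makes the sum in \eqref{eq:ineq} finite belongs to $W$, and $\|u\|_t^2\lesssim\max_{i\notin I}t_i$. So it suffices to show that $\inf_{v\in W}\|T_J(u,v)\|>0$.

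Suppose instead that $v_k\in W$ and $\|T_J(u,v_k)\|\le1/k$. Put $g:=-T'u$ and $\theta:=\max\ell_j-\min\ell_j$, so that $g_j\in H_D^\theta$. Apply Theorem~\ref{thm:main} to $(v_k,g)$ and the enlargement of $T''$ from Lemma~\ref{lem:enl}. We give weight $k^2$ to the terms $T_j''v-g_j$ with $j\in J$, and weight one to the terms $\nabla^\beta g_j$. The other weights are taken so small that the energy of $(v_k,g)$ stays bounded.

Consider a term of \eqref{eq:dec} with nonzero $g$-component. If one of the operators of weight $k^2$ does not annihilate its potential or coarse field, then the term tends to zero in distributions. Otherwise its coefficient $c_\nu$ is bounded, or its function $\phi_l$ is bounded in $H^{e_l+\max\ell_j}$ by the choice of $\theta$. Along a subsequence, the sum of the terms of this second kind converges weakly to a pair $(v,g)$. It satisfies $v\in W$ and $T_j''v=g_j$ for $j\in J$, which is a contradiction. \qedhere
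\end{itemize}
\end{proof}

\begin{remark}
The uniform inf-sup condition for the Brinkman problem (cf.\ \cite{MSW}) asks for $v$ with $\vdiv v=\vdiv u$ and
\[
\|v\|^2+\epsilon^2\|\nabla v\|^2\lesssim\|u\|^2+\epsilon^2\|\vdiv u\|^2 .
\]
Here $T=(\vdiv(v-u),v,\nabla v)$ and $r=(\infty,1,\epsilon^2)$. If $I\ne\emptyset$, then $v=0$ solves \eqref{eq:limit}. If $J=\{1\}$, then $v=u$ does. Every other pair with $J\neq\emptyset$ has $\Theta_{IJ}\le1$. So the estimate holds for all $G$ and $D$.

The formula also measures the loss of robustness. For $\|\operatorname{curl}u\|^2+\epsilon\|u\|^2$ with $\epsilon\le1$, and with $T=(u-\nabla v,\nabla v)$ and $r=(1,\epsilon)$, it gives $\Lambda\eqsim1$ if every curl-free field in $X^s$ is a gradient of some $v\in W$. Otherwise it gives $\Lambda\eqsim\epsilon^{-1}$.
\end{remark}

\section{Back to perturbed saddle-point problems and Biot's equations}\label{sec:biot}

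Let $Q:=L^2(\Omega)^{n'}$, let $B$ be a constant-coefficient operator, and let $C$ be a symmetric positive semidefinite matrix. We consider the problem of finding $(u,p)\in V\times Q$ such that
\begin{equation}\label{eq:saddle}
a(u,v)+(Bv,p)=F(v)\quad\forall v\in V,\qquad Bu-Cp=g,
\end{equation}
where $a(u,v):=\sum_{i\le m_0}t_i(P_iu,P_iv)$.

\begin{theorem}\label{thm:saddle}
Let $M$ be a symmetric positive definite matrix such that $(M^{-1}Bu,Bu)=\sum_{m_0<i\le m}t_i\|P_iu\|^2$. Assume that $P_1,\dots,P_m$ satisfy \eqref{eq:R}, that $V_0=\{0\}$, and that
\begin{equation}\label{eq:M}
(Cp,p)\le(Mp,p)\le\gamma\Big((Cp,p)+\sup_{a(v,v)\le1}(Bv,p)^2\Big)\qquad\forall p\in Q .
\end{equation}
Then $\operatorname{diag}(\BB,M^{-1})$ is a preconditioner for \eqref{eq:saddle} whose condition number is bounded in terms of $\gamma$ and the constants of Theorem~\ref{thm:main}. If $C$ is definite, \eqref{eq:M} holds with $M=C$ and $\gamma=1$.
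\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to prove uniform stability in the norms $\|u\|_t$ and $\|p\|_M:=(Mp,p)^{1/2}$. This step is known \cite{Zulehner,HKLP}, and we include a short argument. Continuity is clear.

Let $w$ be the Riesz representative of $F$ in $V$, and put $p_0:=M^{-1}Bw$. If $(u,p)$ solves \eqref{eq:saddle}, then $(u',p'):=(u-w,p-p_0)$ solves it with data $0$ and $g':=g-Bw+Cp_0$. Moreover $\|g'\|_{M^{-1}}\le\|g\|_{M^{-1}}+2\|F\|_{V'}$. The two equations give
\[
\sup_{a(v,v)\le1}(Bv,p')^2\le a(u',u'),\qquad a(u',u')+(Cp',p')=-(g',p').
\]
By \eqref{eq:M} we get $\|p'\|_M\le\gamma\|g'\|_{M^{-1}}$. This bounds $a(u',u')$ and $\|Bu'\|_{M^{-1}}$ as well. The operator is symmetric and bounded below, so it is an isomorphism.
\end{proof}

Condition \eqref{eq:R} holds for a large class of mixture models.

\begin{proposition}\label{prop:mix}
Let the unknowns be vector fields $u^1,\dots,u^{n_1}$ and scalar fields $w^1,\dots,w^{n_2}$, of degrees zero and one respectively. Suppose that every term has one of the forms
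\[
\nabla^k\Big(\sum_jx_ju^j\Big),\qquad\nabla^k\varepsilon\Big(\sum_jx_ju^j\Big),\qquad
\nabla^k\Big(\sum_jx_j\vdiv u^j+\sum_jy_jw^j\Big),
\]
with fixed real coefficients and $k\ge0$. If $P(\zeta)$ is injective for one $\zeta\neq0$, then \eqref{eq:R} holds. There is then a complete family of potentials of order at most one.
\end{proposition}
\begin{proof}
Collect the vector fields in a matrix $U\in\C^{n_1\times d}$. For $\zeta\ne0$, the symbol of $\varepsilon$ is injective. Hence there are real subspaces $E_I\subset\R^{n_1}$ and $E_I'\subset E_I\times\R^{n_2}$, independent of $\zeta$, such that after complexification
\[
\ker P_I(\zeta)=\{(U,w):\ U\in E_I\otimes\C^d,\ (U\zeta,w)\in E_I'\}.
\]
Its dimension is $(d-1)\dim E_I+\dim E_I'$. Let $\mathbf e_a$ be the unit vectors, and put $\mathbf c_{ab}:=\zeta_a\mathbf e_b-\zeta_b\mathbf e_a$. The kernel is spanned by $(x\otimes\mathbf e_a,\zeta_ay)$ with $(x,y)\in E_I'$, and $(x\otimes\mathbf c_{ab},0)$ with $x\in E_I$. Indeed, if $\zeta_a\neq0$, subtracting a vector of the first kind reduces any element to one with $U\zeta=0$ and $w=0$. It suffices to let $x$ and $(x,y)$ run through bases.
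\end{proof}

This covers energies with any number of fluid networks, inertia, Brinkman viscosity and strain gradients. Exchange between networks is included by treating the exchange fluxes as scalar fields. The bounds are uniform in all weights, while coupling coefficients inside the operators are kept fixed.

In the four-field formulation of \cite{BKMR}, we have $B(u,q)=(\vdiv u,-\vdiv q)$, and $C$ has the quadratic form $\lambda^{-1}(p_T+\alpha p)^2+cp^2$. Let all parameters be positive constants and let $D\ne\emptyset$. The choice $M=C$ gives the energy \eqref{eq:biot}. The substitution $q=\alpha\tilde q$ moves $\alpha$ into the weights, so the bounds are uniform in $\alpha$ too. By the proof of Proposition~\ref{prop:mix}, the following five types of potentials are complete.
\[
\begin{array}{l|l|l}
\text{mode}&(u,q)&\text{scalar operator}\\\hline
\text{undrained}&(\mathbf e_a\phi,0)&(2\mu+\lambda+\alpha^2/c)(1-\Delta)\\
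\text{drained}&(\mathbf e_a\phi,-\alpha\mathbf e_a\phi)&\alpha^2/(\tau K)+(2\mu+\lambda)(1-\Delta)\\
\text{storage}&(0,\mathbf e_a\phi)&1/(\tau K)+c^{-1}(1-\Delta)\\
\text{shear}&(\mathbf c_{ab}(\partial)\phi,0)&2\mu(1-\Delta)^2\\
\text{circulation}&(0,\mathbf c_{ab}(\partial)\phi)&(\tau K)^{-1}(1-\Delta)
\end{array}
\]
The pressure block is the pointwise $2\times2$ matrix $C^{-1}$. No relation between the parameters is required.

\begin{remark}\label{rem:cosserat}
The Cosserat energy has the terms $\varepsilon(u)$, $\operatorname{skw}\nabla u-w$ and $\nabla w$, where $w$ is a skew matrix field of degree one. It satisfies \eqref{eq:R}. If $\vdiv u$ is added with an independent weight, then \eqref{eq:R} fails. Indeed, the three terms other than $\varepsilon(u)$ annihilate $(u,w)=(\zeta,0)$ when $\zeta\cdot\zeta=0$, and they are injective for real $\zeta\neq0$. By Theorem~\ref{thm:nec}, a traction-free Cosserat ball has no preconditioner of the form \eqref{eq:B} that is robust in all four moduli.
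\end{remark}

\section{Discrete stability}\label{sec:discrete}

\subsection{Conforming spaces}

Assume \eqref{eq:R} and use the weights \eqref{eq:L}. Fix integers $\theta\ge1$ and $p\ge\bar k+\theta$. For $h=2^{-j}\le1$, let $\mathbb S_h$ be spanned by the tensor-product B-splines of degree $p$ on the grid $h\mathbb Z^d$ whose supports lie in $\overline{\Omega^*}$. These spaces are nested. There are linear maps $\Pi_h$ into $\mathbb S_h$ such that, for $0\le k\le k'\le p$, $\phi\in H_0^{k'}(\Omega^*)$ and $\phi_h\in\mathbb S_h$,
\begin{equation}\label{eq:JB}
\|\phi-\Pi_h\phi\|_k\lesssim h^{k'-k}\|\phi\|_{k'},\qquad
\|\phi_h\|_{k'}\lesssim h^{k-k'}\|\phi_h\|_k .
\end{equation}
To construct $\Pi_h$, take a standard local quasi-interpolant and discard the B-splines that are not in $\mathbb S_h$. Near each of them, $\phi$ vanishes on a fixed fraction of a ball of radius comparable to $h$. The Poincar\'e inequality on these balls bounds the discarded part.

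Let $\YY_h\subset\YY$ be the subspace where all $\phi_l\in\mathbb S_h$, and put $V_h:=\sS\YY_h\subset V$. This space does not depend on $t$, and its dimension is $O(h^{-d})$. We measure smoothness by the seminorm
\[
\KK(u,h)^2:=\sum_it_i\inf_{g_i\in H_D^\theta}\big(\|P_iu-g_i\|^2+h^{2\theta}\|g_i\|_{\theta,G}^2\big).
\]
By interpolation, $\KK(u,h)^2\lesssim h^{2\sigma}\sum_it_i\|P_iu\|_{H^\sigma(\Omega)}^2$ in two cases: if $D=\emptyset$ and $\sigma\le\theta$, or if $\Omega$ is Lipschitz and $\sigma<\frac12$.

\begin{lemma}\label{lem:disc}
The coarse fields can be chosen so that the following holds. For $u\in V$ and $\epsilon\in(0,1]$ there is $y_h\in\YY_h$ with
\begin{equation}\label{eq:approx}
\|u-\sS y_h\|_t+\epsilon\|y_h\|_\YY\lesssim\KK(u,h)+\epsilon\|u\|_t .
\end{equation}
Moreover, $\KK(\sS y_H,h)\lesssim(h/H)^\theta\|y_H\|_\YY$ for $y_H\in\YY_H$.
\end{lemma}
\begin{proof}
Let $g$ attain the infima in $\KK(u,h)$. Apply Theorem~\ref{thm:main} to $(u,g)$ and the family of Lemma~\ref{lem:enl}, with weights $\epsilon^2t_i$, $t_i$ and $h^{2\theta}t_i$ on its three kinds of terms. The energy of $(u,g)$ is bounded by a constant times the square of the right-hand side of \eqref{eq:approx}. We keep the $u$-component of the decomposition. As coarse fields we take the $u$-components that occur, omitting those in $V_0$.

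Let $\phi$ be the function that multiplies $S_l^J$, and let $i\notin I_l$. The squared norm of $\phi$ contains $\epsilon^2t_i\|\phi\|_{k_i+e_l}^2$. It also contains $t_i\|\phi\|_{k_i+e_l}^2$ if $i\notin J$, and $t_ih^{2\theta}\|\phi\|_{k_i+e_l+\theta}^2$ if $i\in J$. In both cases, \eqref{eq:JB} shows that it controls
\[
t_i\|\phi-\Pi_h\phi\|_{k_i+e_l}^2+\epsilon^2t_i\|\Pi_h\phi\|_{k_i+e_l}^2 .
\]
The coarse terms control $\epsilon^2c_\nu^2\|z_\nu\|_t^2$. Replacing each $\phi$ by $\Pi_h\phi$ proves \eqref{eq:approx}.

For the last claim take $g_i:=P_i\sS y_H$. Use \eqref{eq:JB} and the bound $\|P_iz_\nu\|_{\theta,G}\lesssim\|P_iz_\nu\|$, which holds because these are finitely many fixed functions.
\end{proof}

\subsection{A multilevel solver}

Let $u\in V/V_0$ solve $Au=F$, where $\langle Au,v\rangle:=\sum_it_i(P_iu,P_iv)$. Letting $\epsilon\to0$ in \eqref{eq:approx} shows that the Galerkin error in $V_h$ is at most a constant times $\KK(u,h)$.

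We do not claim that \eqref{eq:dec} holds within $V_h$. A cascadic iteration, in the sense of \cite{BD}, does not need it. Let $\mathsf L_h$ be the Riesz map of an inner product on $\YY_h$ that is uniformly equivalent to that of $\YY$. Scale it so that $\|\sS y\|_t^2\le\langle\mathsf L_hy,y\rangle$. Applying $\mathsf L_h^{-1}$ amounts to one exact or spectrally equivalent solve with each scalar operator $L_l$.

For a power of two $b$, put $h_j:=b^{-j}$ and $u_{-1}:=0$. We obtain $u_j\in V_{h_j}$ from $u_{j-1}$ by $k$ steps of
\[
v\leftarrow v+\sS\mathsf L_{h_j}^{-1}\sS^*(F-Av).
\]

\begin{theorem}\label{thm:solver}
Let $0<3\sigma<\theta$. There are $b$ and $k$, independent of $t$ and of the number of levels, with the following property. If $\KK(u,h)\le Rh^\sigma$ for all $h\le1$, then $\|u-u_j\|_t\lesssim Rh_j^\sigma$ for all $j\ge0$.
\end{theorem}
\begin{proof}
Put $e_j:=u-u_j$. Let $\mathsf T$ be the restriction of $\sS$ to $\YY_{h_j}$, which is a contraction for the inner product of $\mathsf L_{h_j}$. Then $e_j=(1-\mathsf T\mathsf T^*)^ke_{j-1}$ and $u_j-u_{j-1}=\sS y_j$. On $[0,1]$ we have $(1-(1-x)^k)^2\le kx$ and $x(1-x)^{2k}\le1/k$. The spectral theorem therefore gives
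\[
\|y_j\|_\YY\lesssim\sqrt k\,\|e_{j-1}\|_t,\qquad
\|e_j\|_t\lesssim\|e_{j-1}-\sS y\|_t+k^{-1/2}\|y\|_\YY\quad\forall y\in\YY_{h_j}.
\]
Apply Lemma~\ref{lem:disc} with $\epsilon=k^{-1/2}$ to $e_{j-1}=u-\sum_{i<j}\sS y_i$. With $C_1\ge1$ independent of $b$ and $k$, we obtain
\[
\|e_j\|_t\le C_1\Big(Rh_j^\sigma+\sqrt k\sum_{0\le i<j}b^{-\theta(j-i)}\|e_{i-1}\|_t+k^{-1/2}\|e_{j-1}\|_t\Big).
\]
Suppose that $\|e_i\|_t\le Xh_i^\sigma$ for $-1\le i<j$, and that $b^{\sigma-\theta}\le\frac12$. Then
\[
\|e_j\|_t\le C_1\big(R+2\sqrt k\,b^{2\sigma-\theta}X+k^{-1/2}b^\sigma X\big)h_j^\sigma .
\]
Take $k:=\lceil(4C_1b^\sigma)^2\rceil$. Since $\theta>3\sigma$, we can fix $b$ so large that $2C_1\sqrt k\,b^{2\sigma-\theta}\le\frac14$. The induction then closes for any $X\ge2C_1R$. It starts with $X\eqsim R$, because $\|e_{-1}\|_t=\|u\|_t\lesssim\KK(u,1)\le R$.
\end{proof}

\begin{remark}
Replacing each $S_l$ by the potentials $\zeta_aS_l$ preserves completeness and makes all exponents in \eqref{eq:L} positive. By \eqref{eq:JB} and the norm equivalences of \cite{DK}, one multilevel splitting is then stable in all the Sobolev norms that occur. So $\mathsf L_h^{-1}$ can be an additive multilevel preconditioner with level weights $\omega_l(2^j)^{-1}$. Once the parameter-independent matrices and the load have been assembled, reaching level $j$ costs $O(h_j^{-d})$ operations.
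\end{remark}

\appendix
\section{Suboptimal preconditioners when the rank condition fails}\label{sec:nec}

The following result allows any scalar weights, and it allows the coarse space to depend on the parameters. Theorem~\ref{thm:main} shows that its hypotheses hold under \eqref{eq:R}, with $V_0$ included in the coarse space.

\begin{theorem}\label{thm:nec}
Let $G$ be a ball, let $D=\emptyset$, and let $P(\zeta)$ be injective for some $\zeta$. Suppose that there are finitely many potentials $S_l$ and numbers $\bar k,\nu_*,C_0$ with the following property. For each $t$ there are seminorms $|\phi|_l^2=\sum_{k\le\bar k}\omega_{lk}\|\nabla^k\phi\|^2$ with $\omega_{lk}\ge0$, and a space $Z_t$ of dimension at most $\nu_*$, such that
\begin{enumerate}
\item[(i)] $\|S_l\phi\|_t\le C_0|\phi|_l$ for all $\phi\in C_c^\infty(G)$;
\item[(ii)] each $u\in C^\infty(\overline G)^n$ equals $z+\sum_lS_l\phi_l$, with $z\in Z_t$ and $|\phi_l|_l\le C_0\|u\|_t$.
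\end{enumerate}
Then \eqref{eq:R} holds.
\end{theorem}
\begin{proof}
By homogeneity, a dilation only rescales the $t_i$ and the $\omega_{lk}$. So the hypothesis holds on every ball with the same $C_0$. We may use complex fields, by treating real and imaginary parts separately.

Suppose that $P_I$ has generic rank $r$ but smaller rank at some $\zeta\ne0$. For large $R$, put $t_i:=R^2$ for $i\in I$ and $t_i:=1$ otherwise. On any ball of radius at least one, testing (i) with a fixed bump function gives
\begin{equation}\label{eq:omega}
\max_k\omega_{lk}\gtrsim1\quad\text{for all }l,\qquad\max_k\omega_{lk}\gtrsim R^2\quad\text{if }P_IS_l\ne0 .
\end{equation}
We construct a field $u$ and a functional $f$ that contradict (ii). Both depend on a function $\chi$ of unit $L^2$ norm in a fixed $(\nu_*+1)$-dimensional space of test functions on $\R^{d'}$.
\begin{itemize}
\item \emph{The rank drops at some $\zeta=\mathrm i\xi$ with $\xi\in\R^d\setminus\{0\}$.} The vectors $S_l(\zeta)$ with $P_IS_l=0$ span a space of dimension at most $n-r$. So there are $a\in\ker P_I(\zeta)$ and a constant row $\ell$ with $\ell a=1$ that annihilates all of them. Put $d':=d$, $\partial_*:=\xi\cdot\nabla$, and
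\[
u:=\chi(x/R)e^{\zeta\cdot x}a,\qquad\psi:=\overline\chi(x/R)e^{-\zeta\cdot x}.
\]
We work on a ball that contains $\supp\psi$.

\item \emph{The rank equals $r$ at all such points.} Choose coordinates so that $\zeta=(\mathrm i\xi',\lambda_0)$ with $\xi'$ real and $\operatorname{Re}\lambda_0<0$. The matrix $P_I(\mathrm i\xi',\lambda)$ has rank $r$ for imaginary $\lambda\neq0$. Its Smith form over $\C[\lambda]$ is $U_1\operatorname{diag}(d_1,\dots,d_r,0)U_2$, with $U_1,U_2$ unimodular and $d_r(\lambda_0)=0$. Let $\ell(\lambda)$ be the $r$th row of $U_2$, and let $a$ be the $r$th column of $U_2(\lambda_0)^{-1}$. Then $P_I(\zeta)a=0$ and $\ell(\lambda_0)a=1$. Also $\ell(\lambda)S_l(\mathrm i\xi',\lambda)\equiv0$ whenever $P_IS_l=0$. Put $d':=d-1$, $\partial_*:=\partial_d$, $\ell:=\ell(\partial_d)$, and
\[
u:=\chi(x'/R)e^{\zeta\cdot x}a,\qquad\psi:=\overline\chi(x'/R)e^{-\mathrm i\xi'\cdot x'}\vartheta(x_d),
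\]
where $\vartheta\in C_c^\infty(1,2)$ and $\int\vartheta e^{\lambda_0x_d}\,dx_d=1$. We work on a ball in $\{x_d>0\}$ that contains $\supp\psi$.
\end{itemize}
In both cases define $f(v):=\langle\partial_*^{\bar k}\ell v,\psi\rangle$, using the bilinear pairing. Each derivative that falls on $\chi$ gives a factor $1/R$. Hence $\|u\|_t\lesssim R^{d'/2}$, while $|f(u)|\gtrsim R^{d'}$ for large $R$.

For $k\le\bar k$, we move all derivatives except $\partial_*^k$ onto $\psi$. This gives $|f(S_l\phi)|\lesssim R^{d'/2}\|\nabla^k\phi\|$. If $P_IS_l=0$, the leading term cancels and we gain a factor $1/R$. Together with \eqref{eq:omega}, this yields
\[
|f(S_l\phi)|\lesssim R^{d'/2-1}|\phi|_l\qquad\text{for all }l .
\]
The functional $f$ depends linearly on $\overline\chi$, so we can choose $\chi$ such that $f$ vanishes on $Z_t$. Then (ii) gives $R^{d'}\lesssim R^{d'-1}$, which is false for large $R$. Thus all ranks are constant, and the rank of $P$ is $n$.
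\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AH} D.~N. Arnold and K.~Hu, \emph{Complexes from complexes}, Found. Comput. Math., 21 (2021).
\bibitem{BKMT} T.~B{\ae}rland, M.~Kuchta, K.-A. Mardal, and T.~Thompson, \emph{An observation on the uniform preconditioners for the mixed Darcy problem}, arXiv:1812.00653.
\bibitem{Bh} S.~S. Bhattacharjee, \emph{Parameter-robust subspace correction with multiple semidefinite penalties}, arXiv:2608.30265.
\bibitem{BKMR} W.~M. Boon, M.~Kuchta, K.-A. Mardal, and R.~Ruiz-Baier, \emph{Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure}, arXiv:2011.05236.
\bibitem{BD} F.~A. Bornemann and P.~Deuflhard, \emph{The cascadic multigrid method for elliptic problems}, Numer. Math., 75 (1996).
\bibitem{Braess} D.~Braess, \emph{Stability of saddle point problems with penalty}, RAIRO Mod\'el. Math. Anal. Num\'er., 30 (1996).
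\bibitem{CM} M.~Costabel and A.~McIntosh, \emph{On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains}, Math. Z., 265 (2010).
\bibitem{CMT} M.~Costabel, A.~McIntosh, and R.~J. Taggart, \emph{Potential maps, Hardy spaces, and tent spaces on special Lipschitz domains}, Publ. Mat., 57 (2013).
\bibitem{DK} W.~Dahmen and A.~Kunoth, \emph{Multilevel preconditioning}, Numer. Math., 63 (1992).
\bibitem{GS} F.~Gmeineder and S.~Schiffer, \emph{Natural annihilators and operators of constant rank over $\C$}, arXiv:2203.10355.
\bibitem{HLR} E.~Henr\'iquez, J.~J. Lee, and S.~Rhebergen, \emph{Robust preconditioning for an HDG discretization of the time-dependent Stokes equations}, arXiv:2604.07202.
\bibitem{HX} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal., 45 (2007).
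\bibitem{HK} Q.~Hong and J.~Kraus, \emph{Parameter-robust stability of classical three-field formulation of Biot's consolidation model}, Electron. Trans. Numer. Anal., 48 (2018).
\bibitem{HKKLMR} Q.~Hong, J.~Kraus, M.~Kuchta, M.~Lymbery, K.-A. Mardal, and M.~E. Rognes, \emph{Robust approximation of generalized Biot--Brinkman problems}, J. Sci. Comput., 93 (2022).
\bibitem{HKLP} Q.~Hong, J.~Kraus, M.~Lymbery, and F.~Philo, \emph{A new practical framework for the stability analysis of perturbed saddle-point problems and applications}, Math. Comp., 92 (2023).
\bibitem{Hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.
\bibitem{LMW} J.~J. Lee, K.-A. Mardal, and R.~Winther, \emph{Parameter-robust discretization and preconditioning of Biot's consolidation model}, SIAM J. Sci. Comput., 39 (2017).
\bibitem{Licht} M.~W. Licht, \emph{Universal extension operators for de Rham complexes on bounded Lipschitz domains}, arXiv:2611.39464.
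\bibitem{MSW} K.-A. Mardal, J.~Sch\"oberl, and R.~Winther, \emph{A uniformly stable Fortin operator for the Taylor--Hood element}, Numer. Math., 123 (2013).
\bibitem{MW} K.-A. Mardal and R.~Winther, \emph{Preconditioning discretizations of systems of partial differential equations}, Numer. Linear Algebra Appl., 18 (2011).
\bibitem{PS} D.~Pauly and M.~Schomburg, \emph{Hilbert complexes with mixed boundary conditions. Part 1: de Rham complex}, arXiv:2106.03448.
\bibitem{Rychkov} V.~S. Rychkov, \emph{On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains}, J. London Math. Soc., 60 (1999).
\bibitem{Schoberl} J.~Sch\"oberl, \emph{Multigrid methods for a parameter dependent problem in primal variables}, Numer. Math., 84 (1999).
\bibitem{Smith} K.~T. Smith, \emph{Formulas to represent functions by their derivatives}, Math. Ann., 188 (1970).
\bibitem{Xu} J.~Xu, \emph{The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996).
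\bibitem{Zulehner} W.~Zulehner, \emph{Nonstandard norms and robust estimates for saddle point problems}, SIAM J. Matrix Anal. Appl., 32 (2011).
\end{thebibliography}

\end{document}
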